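\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}

\title{Finite-Sample Bias of the Information Processing Capacity:\\
Sharp Bounds, Extremal Systems, and a Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Processing Capacity of a physical system is overestimated when it is measured on a finite number $N$ of samples. Ramachandran and Massar recently obtained the expansion $\Delta/N+\mathcal O(N^{-3/2})$ for this bias, for a fixed system with $K\ll N$ readouts. We replace the expansion by upper and lower bounds that hold for every $N\ge2$ and every $K$. The lower bound needs only square integrability. The upper bound needs one fourth-moment parameter $\kappa$ of the readouts. For $N\ge30\kappa$ it is at most $\Delta/(N-3\kappa)$ plus the probability that a coupon collector misses one of $K$ coupons of probability $1/\kappa$ in $N-1$ draws. The lower bound and the coupon-collector term are exactly optimal. The full coefficient of $\Delta$, which does not depend on $K$, is optimal to all orders in $\kappa/N$. As a consequence, the worst-case bias under bounded leverage drops from one to zero at $N=\kappa(\ln K+c)$, with limiting profile $1-\exp(-e^{-c})$. No estimator with values in $[0,1]$ can lower this threshold.
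\end{abstract}

\section{Introduction}

Optical, electronic and quantum devices can perform machine learning when a linear output layer is trained on their responses. To compare such devices, one needs a figure of merit that is not tied to a particular task. Since every sample costs an experimental run, one also needs to know how far this figure can be trusted when data are limited.

The Information Processing Capacity (IPC) \cite{jaeger,dambre} is a widely used choice. The capacity $C(y,X)$ is the fraction of a target function $y$ that can be reconstructed linearly from the $K$ readouts $X$. Its empirical value $C_N(y,X)$ on $N$ samples is too large on average. This was noted in \cite{dambre}, the term of order $1/N$ was computed in \cite{saito}, and corrections are discussed further in \cite{kotoku,benavoli}. For stationary systems, Ramachandran and Massar \cite[Prop.~5.2]{RM} obtained
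\begin{equation}
E[C_N(y,X)]=C(y,X)+\frac{\Delta(y,X)}{N}+\mathcal O(N^{-3/2}),\qquad N\gg K,
\label{eq:RM}
\end{equation}
with an explicit $\Delta\ge0$, and based their estimation algorithms on this expansion. Equation \eqref{eq:RM} does not say how the remainder depends on the system, which moments must be finite, or how large $N$ has to be.

In statistics, the same bias is the expected empirical excess risk of least squares, and its leading term goes back to Takeuchi \cite{takeuchi}. A recent asymptotic treatment, again with a remainder of order $N^{-3/2}$, is \cite{luo}. Saumard \cite{saumard} proved finite-sample bounds in probability that match to first order, for bounded data and under structural assumptions on the model. The test error, which is a different quantity with the same leading term, was analysed under a small-ball condition in \cite{mourtada} and under bounded leverage in \cite{niu}. If $\kappa$ is the largest leverage, the remainder in \cite{niu} is $(\kappa/N)^{3/2}$ up to logarithms. It holds conditionally on a good event, once $N$ exceeds an unspecified multiple of $\kappa$ times a logarithm. Estimators with smaller bias are constructed in \cite{robins,liu}. To our knowledge, the worst case of the bias itself has not been determined.

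Our first contribution is a pair of bounds on the bias that hold at every sample size (Theorem \ref{thm:main}). The readouts may be noisy, discrete or unbounded, and the empirical Gram matrix may be singular. The bounds give an explicit remainder of order $N^{-2}$ in Eq.~\eqref{eq:RM}. They also show that $N$ times the bias tends to $\Delta$ for every square-integrable system.

Our second contribution is to show that the bounds are sharp (Section \ref{sec:sharp}). The extremal systems are noiseless, with readouts that are step functions of a single input. The coupon collector is the standard example showing that matrix concentration inequalities \cite{tropp,huang} need a dimensional factor. For the bias, it turns out to give the exact worst case of the term not controlled by $\Delta$.

Our third contribution concerns how much data an experiment needs (Section \ref{sec:est}). We bound the bias left by the Richardson extrapolation of \cite{RM}. We then locate the sample size at which the worst-case bias disappears, with the exact shape of the transition. In particular, $N\gg K$ is not sufficient, even when $\kappa$ is proportional to $K$.

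\section{Principles}

\subsection{Stationary systems and their capacity}

We use the framework of \cite{RM}. An input $u$ is drawn from a fixed distribution, and the system returns readouts $X=(X_1,\dots,X_K)^T$ that depend on $u$ and possibly on noise. The readouts and the target $y$ are square integrable, and $E[y^2]=1$. We take the Gram matrix $G=E[XX^T]$ to be invertible. Otherwise one discards redundant readouts, which changes none of the capacities.

Let $\mathcal X$ be the span of the readouts and let $y^*$ be the orthogonal projection of $y$ on $\mathcal X$. The capacity is $C=C(y,X)=E[y^{*2}]$. We define the whitened readouts, the leverage and the residual by
\begin{equation}
x=G^{-1/2}X,\qquad \ell=\|x\|^2,\qquad r=y-y^* .
\end{equation}
Then $E[xx^T]=I$, $E[xr]=0$ and $E[r^2]=1-C$. The leverage is the sum of the squares of the functions in any orthonormal basis of $\mathcal X$. The coefficient in Eq.~\eqref{eq:RM} is
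\begin{equation}
\Delta=E[\ell\,r^2]\in[0,\infty].
\end{equation}

\subsection{Empirical capacity and its bias}

Take $N\ge2$ independent samples, indexed by $i$. Let $G_N$ and $R_N$ be the sample means of $XX^T$ and $Xy$. As in \cite[Prop.~5.2]{RM}, the norm of the target is known, so that $C_N=R_N^TG_N^+R_N$, where $+$ denotes the pseudoinverse.

Let $Z$ be the $N\times K$ matrix with rows $x_i^T$, and put
\begin{equation}
A=Z^TZ=\sum_{i=1}^Nx_ix_i^T,\qquad H=ZA^+Z^T .
\end{equation}
The matrix $H$ is the orthogonal projector on the column space of $Z$. Bold letters denote vectors of sample values. Since $H\mathbf y^*=\mathbf y^*$, we have
\[
NC_N=\|H\mathbf y\|^2=\|\mathbf y^*\|^2+2\,\mathbf y^*\!\cdot\br+\|H\br\|^2 .
\]
The middle term has mean zero. The bias is therefore
\begin{equation}
B_N:=E[C_N]-C=\frac1N\,E\|H\br\|^2 .
\label{eq:bias}
\end{equation}

\subsection{The fourth-moment parameter}

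Our upper bound assumes that, for some number $\kappa$,
\begin{equation}
E[\ell\,xx^T]\preceq\kappa I .
\label{eq:kappa}
\end{equation}
The least such $\kappa$ is called the statistical condition number in \cite{jain}. Taking traces gives $\kappa\ge E[\ell^2]/K\ge K$. Condition \eqref{eq:kappa} holds in each of the following cases.
\begin{enumerate}
\item The leverage is bounded by $\kappa$.
\item Every $f\in\mathcal X$ satisfies $E[f^4]\le(\kappa/K)\,E[f^2]^2$. (Apply Cauchy--Schwarz to each of the $K$ squares in $\ell$.)
\item $E[\ell^2]\le\kappa$. (The trace bounds the largest eigenvalue.)
\end{enumerate}
Thus $\kappa$ is finite whenever the readouts have fourth moments, and it is of order $K$ when their linear combinations have bounded kurtosis.

\section{Finite number of samples}

\subsection{Bounds on the bias}

The upper bound involves two explicit coefficients. For the first, set
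\begin{equation}
t_n=\frac{(\kappa-1)^{n-1}}{\binom{N-1}{n}},\qquad
\Phi_N(\kappa)=\min_{1\le M\le N-1}
\Bigl(\sqrt{t_1+\dots+t_M}+\sqrt{8(M+1)\,t_M}\Bigr)^2 ,
\label{eq:Phi}
\end{equation}
with the convention $0^0=1$ throughout. For the second, consider $K$ coupons, each of which is obtained with probability $1/\kappa$ in a draw. With the remaining probability $1-K/\kappa$, the draw is blank. The probability that some coupon is missing after $m$ independent draws is
\begin{equation}
\pi_m(K,\kappa)=1-\sum_{k=0}^K(-1)^k\binom Kk\Bigl(1-\frac k\kappa\Bigr)^m\le Ke^{-m/\kappa}.
\label{eq:pi}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $N\ge2$ and $K\ge1$.
\begin{enumerate}
\item[(a)] For every square-integrable system and target,
\begin{equation}
B_N\ \ge\ E\left[\frac{\ell\,r^2}{N-1+\ell}\right].
\label{eq:lower}
\end{equation}
\item[(b)] If condition \eqref{eq:kappa} holds, then
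\begin{equation}
B_N\ \le\ \Phi_N(\kappa)\,\Delta+\pi_{N-1}(K,\kappa)\,(1-C).
\label{eq:upper}
\end{equation}
Moreover, $\Phi_N(\kappa)\le1/(N-3\kappa)$ when $N\ge30\kappa$.
\item[(c)] For every square-integrable system and target, $NB_N\to\Delta$ as $N\to\infty$, whether or not $\Delta$ is finite.
\end{enumerate}
\end{theorem}

We comment on the statement first. (i) If $\ell\le\kappa$ and $N\ge30\kappa$, the theorem gives
\begin{equation}
\frac{\Delta}{N-1+\kappa}\ \le\ E[C_N]-C\ \le\ \frac{\Delta}{N-3\kappa}+(1-C)\,Ke^{-(N-1)/\kappa}.
\end{equation}
(ii) For large $\kappa$ and $N$ we have $\kappa t_n\approx n!\,(\kappa/N)^n$. The coefficient $\Phi_N$ is thus a truncation of a series that behaves like $N^{-1}(1+2\kappa/N+6\kappa^2/N^2+\cdots)$. (iii) The two terms of Eq.~\eqref{eq:upper} have different origins. The first comes from small spurious correlations between the readouts and the residual. The second comes from combinations of readouts that nearly vanish on the sample.

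The rest of this section proves the theorem.

\subsection{The lower bound}

The idea is that the off-diagonal entries of $H$ make a nonnegative contribution to Eq.~\eqref{eq:bias}.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $\eta>0$, let $H^\eta=Z(A+\eta I)^{-1}Z^T$. Then $0\preceq H^\eta\preceq H$, and exchangeability of the samples gives
\begin{equation}
B_N\ge E[r_1^2H^\eta_{11}]+(N-1)\,E[r_1r_2H^\eta_{12}].
\label{eq:split}
\end{equation}
Condition on samples $3,\dots,N$. For $i=1,2$, put
\[
w_i=\Bigl(\eta I+\sum_{j\ge3}x_jx_j^T\Bigr)^{-1/2}x_i,\qquad d_i=1+\|w_i\|^2 .
\]
If $W$ has rows $w_1^T,w_2^T$, the upper left $2\times2$ block of $H^\eta$ is $W(I+W^TW)^{-1}W^T=I-(I+WW^T)^{-1}$. Hence
\[
H^\eta_{12}=\frac{w_1\cdot w_2}{d_1d_2-(w_1\cdot w_2)^2}
=\sum_{k\ge0}\frac{(w_1\cdot w_2)^{2k+1}}{(d_1d_2)^{k+1}} .
\]
All terms have the same sign and $|H^\eta_{12}|\le1$, so we may integrate term by term. The pairs $(w_1,r_1)$ and $(w_2,r_2)$ are conditionally independent and identically distributed. Writing $E'$ for the conditional expectation, we obtain
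\[
E'[r_1r_2H^\eta_{12}]=\sum_{k\ge0}\Bigl\|E'\bigl[r_1\,d_1^{-k-1}\,w_1^{\otimes(2k+1)}\bigr]\Bigr\|^2\ge0 .
\]

For the diagonal term, completing the square shows that for every real $c$,
\[
H^\eta_{11}=x_1^T(A+\eta I)^{-1}x_1\ge2c\,\ell_1-c^2\,x_1^T(A+\eta I)x_1 .
\]
Choose $c=1/(N-1+\eta+\ell_1)$. Given sample $1$, the mean of $x_1^T(A+\eta I)x_1$ is $\ell_1/c$, so the mean of $H^\eta_{11}$ is at least $c\,\ell_1$. Insert this in Eq.~\eqref{eq:split} and let $\eta\downarrow0$, using monotone convergence.
\end{proof}

\subsection{Spurious correlations}

The number $\|H\br\|$ is the least norm of a vector $s\in\mathbb R^N$ such that $\sum_is_ix_i=\sum_ir_ix_i$. We construct an approximate solution of this equation without inverting $A$. The matrix products in the construction are those of higher-order influence functions \cite{robins,liu}, and their orthogonality is the usual one for degenerate U-statistics.

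\begin{proposition}
\label{prop:rep}
Let $(x_i,v_i)$, $i=1,\dots,N$, be independent copies of a pair of random vectors in $\mathbb R^K$. Suppose that $E[xx^T]=I$, that condition \eqref{eq:kappa} holds, that $E[v]=0$, and that $D=E\|v\|^2<\infty$. For each $1\le M\le N-1$, there are random vectors $s\in\mathbb R^N$ and $\rho\in\mathbb R^K$ such that
\begin{equation}
\sum_iv_i=\sum_is_ix_i+\rho,\qquad
E\|s\|^2\le ND\sum_{n=1}^Mt_n,\qquad
E\|\rho\|^2\le ND\,\kappa\,(M+1)\,t_M .
\end{equation}
\end{proposition}

\begin{proof}
The symmetric matrices $Q_i=I-x_ix_i^T$ satisfy $E[Q_i]=0$ and $E[Q_i^2]=E[\ell xx^T]-I\preceq(\kappa-1)I$. Define
\[
U_n=\sum Q_{i_n}\cdots Q_{i_2}\,v_{i_1},
\]
where the sum runs over ordered $n$-tuples of distinct indices. In particular, $U_1=\sum_iv_i$. Let $U_n^{(i)}$ be the same sum restricted to tuples that avoid $i$.

By successive conditioning, each summand has mean square norm at most $(\kappa-1)^{n-1}D$. Its average over any one of its samples is zero, so summands with different index sets are orthogonal. Each index set carries $n!$ summands, to which we apply the triangle inequality. This gives
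\begin{equation}
E\|U_n\|^2\le\binom Nn(n!)^2(\kappa-1)^{n-1}D,\qquad
E\|U_n^{(i)}\|^2\le\binom{N-1}n(n!)^2(\kappa-1)^{n-1}D .
\label{eq:Unorm}
\end{equation}
Counting tuples gives $\sum_iU_n^{(i)}=(N-n)U_n$ and $\sum_iQ_iU_n^{(i)}=U_{n+1}$. Subtracting,
\begin{equation}
\sum_ix_ix_i^TU_n^{(i)}=(N-n)U_n-U_{n+1}.
\label{eq:ladder}
\end{equation}
Let $c_n=1/\bigl(n!\binom{N-1}n\bigr)$, so that $c_0=1$ and $(N-n)c_n=c_{n-1}$. Set
\[
s_i=x_i^T\sum_{n=1}^Mc_nU_n^{(i)},\qquad \rho=c_MU_{M+1}.
\]
By Eq.~\eqref{eq:ladder},
\[
\sum_is_ix_i=\sum_{n=1}^M(c_{n-1}U_n-c_nU_{n+1})=U_1-\rho .
\]
The vectors $U_n^{(i)}$ are independent of $x_i$ and are orthogonal for different $n$. Since $E[x_ix_i^T]=I$, Eq.~\eqref{eq:Unorm} yields
\[
E[s_i^2]=\sum_{n=1}^Mc_n^2\,E\|U_n^{(i)}\|^2\le D\sum_{n=1}^Mt_n .
\]
Finally, Eq.~\eqref{eq:Unorm} and $\binom N{M+1}=\frac N{M+1}\binom{N-1}M$ give $E\|\rho\|^2\le ND(\kappa-1)(M+1)t_M$.
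\end{proof}

\subsection{Poorly sampled directions}

The remainder $\rho$ matters only in directions where $A$ is small. The next result compares the occurrence of such directions with the coupon collector. Step 2 of its proof is a form of Gao's quantum union bound \cite{gao}, see also \cite{odonnell}. Step 3 uses the fact that characteristic polynomials are affine under rank-one updates, as in \cite{mss}. We write $a_+=\max(a,0)$.

\begin{proposition}
\label{prop:coupon}
Suppose that $E[xx^T]=I$ and that condition \eqref{eq:kappa} holds. For $m$ independent samples, the matrix $A_m=\sum_{i=1}^mx_ix_i^T$ satisfies
\begin{equation}
E\left[\Bigl(1-\frac{8\lmin(A_m)}{\kappa}\Bigr)_+\right]\le\pi_m(K,\kappa).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a product of contractions.} Put $z_i=(2/\kappa-\ell_i/\kappa^2)_+^{1/2}\,x_i$. Since $2a-a^2\le1$ for all real $a$,
\begin{equation}
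\|z_i\|\le1,\qquad z_iz_i^T\preceq\frac2\kappa\,x_ix_i^T,\qquad
E[z_iz_i^T]\succeq\frac2\kappa I-\frac1{\kappa^2}E[\ell xx^T]\succeq\frac I\kappa .
\label{eq:z}
\end{equation}
Define $T_0=I$, $T_i=(I-z_iz_i^T)^{1/2}T_{i-1}$ and $S_i=T_i^TT_i$. Then $0\preceq S_i\preceq I$. With $g_i=T_{i-1}^Tz_i$, we have
\begin{equation}
S_i=S_{i-1}-g_ig_i^T,\qquad
E[g_ig_i^T\mid x_1,\dots,x_{i-1}]\succeq S_{i-1}/\kappa .
\label{eq:update}
\end{equation}

\emph{Step 2: a poorly sampled direction survives the product.} Let $e$ be a unit eigenvector of $A_m$ for its smallest eigenvalue. By Eq.~\eqref{eq:z},
\[
\beta:=\sum_{i=1}^m(z_i\cdot e)^2\le2\lmin(A_m)/\kappa .
\]
Put $e_i=T_ie$ and $a=\|e_m\|\le1$. The identities $\|e_{i-1}\|^2-\|e_i\|^2=(z_i\cdot e_{i-1})^2$ add up to $1-a^2=\sum_i(z_i\cdot e_{i-1})^2$. Also, $(I-z_iz_i^T)^{1/2}=I-\theta_iz_iz_i^T$ with $\theta_i=1/(1+\sqrt{1-\|z_i\|^2})\le1$. By Cauchy--Schwarz,
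\[
\frac{1-a^2}2\le1-a\le e\cdot(e-e_m)=\sum_i\theta_i\,(z_i\cdot e)(z_i\cdot e_{i-1})\le\sqrt{\beta(1-a^2)} .
\]
Hence $1-a^2\le4\beta$. All eigenvalues of $S_m$ lie in $[0,1]$, and therefore
\begin{equation}
\Bigl(1-\frac{8\lmin(A_m)}\kappa\Bigr)_+\le a^2\le\lambda_{\max}(S_m)\le1-\det(I-S_m).
\label{eq:det}
\end{equation}

\emph{Step 3: comparison with the coupon collector.} Let $S$ be a symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_K\in[0,1]$. Let $\sigma_k(S)$ be their $k$-th elementary symmetric polynomial, which is also the sum of the $k\times k$ principal minors of $S$. For $j\ge0$, define
\[
F_j(S)=\sum_{k=0}^K(-1)^k\Bigl(1-\frac k\kappa\Bigr)^j\sigma_k(S).
\]
Then $F_0(S)=\det(I-S)$ and $F_m(I)=1-\pi_m(K,\kappa)$. We need three properties of $F_j$, in which $\partial_b$ denotes the derivative with respect to $\lambda_b$.

First, let $\mathcal U_j$ be the set of coupons missing after $j$ draws. It contains a given set of $k$ coupons with probability $(1-k/\kappa)^j$. Expanding the product shows that $F_j=E\prod_{b\in\mathcal U_j}(1-\lambda_b)$, and so $\partial_bF_j\le0$ on $[0,1]^K$.

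Second, $\sigma_k$ is homogeneous of degree $k$, so that $F_{j+1}=F_j-\kappa^{-1}\sum_b\lambda_b\,\partial_bF_j$.

Third, let a vector $g$ have coordinates $g(b)$ in an orthonormal eigenbasis of $S$. In this basis, the principal minor of $S-gg^T$ on an index set $J$ equals $\prod_{b\in J}\lambda_b-\sum_{b\in J}g(b)^2\prod_{b'\in J\setminus\{b\}}\lambda_{b'}$. Summing over $J$ gives
\[
F_j(S-gg^T)=F_j(S)-\sum_bg(b)^2\,\partial_bF_j(S).
\]

Apply this with $S=S_{i-1}$ and $g=g_i$. By Eq.~\eqref{eq:update}, the conditional mean of $g(b)^2$ is at least $\lambda_b/\kappa$. The first two properties then give
\[
E[F_j(S_i)\mid x_1,\dots,x_{i-1}]\ge F_{j+1}(S_{i-1}).
\]
After $m$ iterations, $E\det(I-S_m)\ge F_m(I)=1-\pi_m(K,\kappa)$. Together with Eq.~\eqref{eq:det}, this proves the claim.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We may assume $\Delta<\infty$. Let $\xi=Z^T\br=\sum_ir_ix_i$. We claim that for every $\tau>0$ and every decomposition $\xi=Z^Ts+\rho$,
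\begin{equation}
\|H\br\|^2\le\Bigl(\|s\|+\frac{\|\rho\|}{\sqrt\tau}\Bigr)^2
+\sum_{i=1}^Nr_i^2\Bigl(1-\frac{\lmin(A-x_ix_i^T)}\tau\Bigr)_+ .
\label{eq:master}
\end{equation}
Indeed, in an orthonormal eigenbasis of $A$ we have $\|H\br\|^2=\sum_{\lambda_b>0}\xi(b)^2/\lambda_b$. Split each term using
\[
\frac1\lambda=\frac1{\max(\lambda,\tau)}+\frac{(1-\lambda/\tau)_+}{\lambda}.
\]
The first parts add up to at most $\|V\xi\|^2$, where $V$ is diagonal in this basis with entries $\max(\lambda_b,\tau)^{-1/2}$. Since $\|VZ^T\|\le1$ and $\|V\|\le\tau^{-1/2}$, this gives the first term of Eq.~\eqref{eq:master}. The second parts add up to at most $(1-\lmin(A)/\tau)_+\|H\br\|^2$. The claim follows because $\|H\br\|\le\|\br\|$ and $A\succeq A-x_ix_i^T$.

Take $\tau=\kappa/8$, and take $s,\rho$ from Proposition \ref{prop:rep} with $v=rx$ and $D=\Delta$. By Minkowski's inequality, the first term of Eq.~\eqref{eq:master} has mean at most $N\Delta\,\Phi_N(\kappa)$ for the best $M$. The matrix $A-x_ix_i^T$ is independent of $r_i$. By Proposition \ref{prop:coupon}, the second term thus has mean at most $N(1-C)\,\pi_{N-1}(K,\kappa)$. Equation \eqref{eq:bias} now gives Eq.~\eqref{eq:upper}.

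It remains to estimate $\Phi_N$ for $N\ge30\kappa$. We have $t_1=1/(N-1)$ and
\begin{equation}
t_{n+1}=\frac{(n+1)(\kappa-1)}{N-1-n}\,t_n .
\label{eq:ratio}
\end{equation}
Choose $M=10$ and put $h=(\kappa-1)/(N-10)\le1/30$. Then $(N-1)t_n\le n!\,h^{n-1}$ for $n\le10$. Each of these bounds is at most one third of the preceding one, so
\begin{align*}
(N-1)(t_1+\dots+t_{10})&\le1+2h+9h^2\le(1+1.15h)^2,\\
(N-1)\cdot88\,t_{10}&\le8\cdot11!\cdot30^{-7}h^2\le(0.15h)^2 .
\end{align*}
Hence $(N-1)\Phi_N\le(1+1.3h)^2\le1/(1-2.6h)$. Finally, $(N-1)h=\kappa-1+9h\le\kappa-0.7$, which gives $(N-1)(1-2.6h)\ge N-3\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Part (a) and Fatou's lemma give $\liminf NB_N\ge\Delta$. Now let $\Delta<\infty$ and fix $\gamma\in(0,1)$. Choose $L$ such that $\Gamma=E[xx^T\one_{\ell\le L}]\succeq\gamma I$. The vector $\hat x=\Gamma^{-1/2}x\,\one_{\ell\le L}$ satisfies $E[\hat x\hat x^T]=I$ and $\|\hat x\|^2\le\hat\kappa:=L/\gamma$.

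Apply Proposition \ref{prop:rep} to $\hat x$ and $v=\Gamma^{-1/2}rx$, with $M=2$ and $D\le\Delta/\gamma$. Multiply the resulting identity by $\Gamma^{1/2}$ and absorb the indicators into $s$. We obtain $\xi=Z^Ts+\rho$, with $E\|s\|^2\le\Delta/\gamma+\mathcal O(1/N)$ and $E\|\rho\|^2=\mathcal O(1/N)$.

Use Eq.~\eqref{eq:master} with $\tau=\gamma\hat\kappa/8$. Since $\lmin(A-x_ix_i^T)\ge\gamma\,\lmin(\sum_{j\ne i}\hat x_j\hat x_j^T)$, Proposition \ref{prop:coupon} bounds the mean of the second term by $N\pi_{N-1}(K,\hat\kappa)$, which tends to zero. Thus $\limsup NB_N\le\Delta/\gamma$, and we let $\gamma\uparrow1$.
\end{proof}

\section{Extremal systems}
\label{sec:sharp}

In the examples below, the input is uniform on $[-1,1]$ and there is no noise. The interval is divided into cells, on which the readouts and the target are constant.

\subsection{Optimality of the lower bound}

\begin{proposition}
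Fix $N\ge2$. If a function $\psi$ satisfies $B_N\ge E[r^2\psi(\ell)]$ for all systems and targets, then $\psi(t)\le t/(N-1+t)$ for every $t>0$.
\end{proposition}

\begin{proof}
Take $K=1$ and a small $\delta>0$. On two cells of probability $\delta/2$ each, let $y=\delta^{-1/2}$, with $x=\sqrt t$ on one and $x=-\sqrt t$ on the other. Elsewhere, let $y=0$ and $x=\sqrt{(1-\delta t)/(1-\delta)}$. Then $r=y$ and $E[r^2\psi(\ell)]=\psi(t)$. In $\|H\br\|^2=(\sum_ix_iy_i)^2/\sum_ix_i^2$, the cross terms have mean zero by the symmetry between the two cells. Therefore $B_N=E[t/(t+\sum_{i\ge2}x_i^2)]$, which tends to $t/(N-1+t)$ as $\delta\to0$.
\end{proof}

\subsection{Optimality of the upper bound}

\begin{proposition}
\label{prop:sharp}
Let $N\ge2$ and $\kappa>K$.
\begin{enumerate}
\item[(a)] There is a family of systems and targets, with $K$ readouts, $\ell\le\kappa$ and $C=0$, along which $\Delta\to0$ and $B_N\to\pi_{N-1}(K,\kappa)$. Hence the coefficient of $1-C$ in Eq.~\eqref{eq:upper} cannot be reduced, whatever finite coefficient is given to $\Delta$.
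\item[(b)] Suppose that Eq.~\eqref{eq:upper} holds with $\Phi'$ in place of $\Phi_N(\kappa)$, for all systems with $K=1$ and $\ell\le\kappa$. Then, as $N/\kappa\to\infty$ and uniformly in $\kappa>1$,
\begin{equation}
\Phi'\ge\bigl(1-\mathcal O(e^{-N/(8\kappa)})\bigr)\,\Phi_N(\kappa).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $p=1/\kappa$. Take cells $1,\dots,K$ of probability $p_j=p$ and a cell $0$ of probability $p_0=1-Kp$. For small $\delta>0$, put $a_0=1-\delta$ and $a_j=\delta/K$ for $j\ge1$. Let $y=\sqrt{a_j/p_j}$ on cell $j$, and let $\mathcal X$ be the $K$-dimensional space of step functions orthogonal to $y$. Then $C=0$ and $r=y$.

The space of all step functions has leverage $1/p_j$ on cell $j$. Removing $y$ from an orthonormal basis leaves $\ell=(1-a_j)/p_j$, which is at most $\kappa$ for small $\delta$. It follows that
\[
\Delta=\sum_{j=0}^K\frac{a_j(1-a_j)}{p_j}=\mathcal O(\delta).
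\]
If some cell contains no sample, we can change $y$ on that cell so as to obtain an element of $\mathcal X$. The target is then fitted exactly, and $H\br=\br$. By exchangeability,
\[
B_N\ge E\bigl[y_1^2\,;\ \text{sample $1$ lies in cell $0$ and some cell is empty}\bigr]=(1-\delta)\,\pi_{N-1}(K,\kappa).
\]
Let $\delta\to0$. Equation \eqref{eq:upper} supplies the matching upper bound.

(b) Use the same system with $K=1$, and write $q=1-p$. Let $n_j$ be the number of samples in cell $j$, and put $f_j=n_j/(Np_j)$. The normalized readout equals $-\sqrt{\delta/q}$ on cell $0$ and $\sqrt{(1-\delta)/p}$ on cell $1$. Thus
\[
C_N=\frac{\delta(1-\delta)(f_0-f_1)^2}{\delta f_0+(1-\delta)f_1},\qquad
\Delta=\frac{\delta(1-\delta)}{pq},\qquad \pi_{N-1}(1,\kappa)=q^{N-1}.
\]
The event $n_1=0$ contributes $(1-\delta)q^{N-1}$ to $B_N$. Letting $\delta\to0$ in $\Phi'\ge(B_N-q^{N-1})/\Delta$ gives
\[
\Phi'\ge pq\Bigl(E\Bigl[\frac{(f_0-f_1)^2}{f_1};\,n_1\ge1\Bigr]-q^{N-1}\Bigr)
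=p\,E\Bigl[f_0\Bigl(\frac1{f_1}-1\Bigr);\,n_1\ge1\Bigr].
\]
The equality uses $E[f_0-f_1;\,n_1\ge1]=-q^{N-1}$ and $q(f_0-f_1)=1-f_1$.

Weighting by $f_0$ turns the law $\mathrm{Bin}(N,p)$ of $n_1$ into $\mathrm{Bin}(N-1,p)$. The right-hand side is therefore $p\,E[Np/m-1;\,m\ge1]$, with $m\sim\mathrm{Bin}(N-1,p)$. Now $\Pr(m\ge1)=p\sum_{j=1}^{N-1}q^{j-1}$, and integrating the generating function of $m$ gives
\[
E\Bigl[\frac1m;\,m\ge1\Bigr]=\int_q^1\frac{w^{N-1}-q^{N-1}}{w-q}\,dw=\sum_{j=1}^{N-1}\frac{q^{j-1}-q^{N-1}}{N-j}.
\]
Consequently,
\begin{equation}
\Phi'\ge p^2\sum_{j=1}^{N-1}\frac j{N-j}\bigl(q^{j-1}-q^{N-1}\bigr)-(N-1)p^2q^{N-1}.
\label{eq:Phiprime}
\end{equation}
We use the three identities
\begin{align*}
\frac j{N-j}&=\sum_{n=1}^{j}\binom jn\Big/\binom{N-1}n,\\
p^2\sum_{j=1}^{N-1}\binom jnq^{j-1}&=(\kappa-1)^{n-1}\Pr(n_1\ge n+1),\\
p^2\sum_{j=1}^{N-1}\binom jnq^{N-1}&=(\kappa-1)^{n-1}\,q\,\Pr(n_1=n+1).
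\end{align*}
The first follows by writing its terms as $\binom{N-1-n}{j-n}/\binom{N-1}j$ and summing the numerators. The second is the law of the time of the $(n+1)$-th success. The third uses $\sum_{j\le N-1}\binom jn=\binom N{n+1}$. Substituting in Eq.~\eqref{eq:Phiprime},
\begin{equation}
\Phi'\ge\sum_{n=1}^{N-1}t_n\Pr(n_1\ge n+2)-Np^2q^{N-1}.
\label{eq:series}
\end{equation}

Let $\mu=N/\kappa\ge4$, $M=\lfloor\mu/2\rfloor-1$ and $\Sigma=t_1+\dots+t_M$. The Chernoff bound gives $\Pr(n_1\ge M+2)\ge1-e^{-\mu/8}$. Also, $Np^2q^{N-1}\le\mu^2e^{1-\mu}\,t_1$. Equation \eqref{eq:series} therefore implies $\Phi'\ge(1-\mathcal O(e^{-\mu/8}))\,\Sigma$.

On the other hand, the ratio in Eq.~\eqref{eq:ratio} is at most $(n+1)/\mu$ when $n+1\le\mu$. Hence $t_M\le2^{1-M}t_1$, and Eq.~\eqref{eq:Phi} gives $\Phi_N\le(1+\mathcal O(\sqrt\mu\,2^{-\mu/4}))\,\Sigma$. Since $(\ln2)/4>1/8$, the claim follows.
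\end{proof}

\section{Data requirements for estimating capacities}
\label{sec:est}

\subsection{Richardson extrapolation}

The algorithms of \cite{RM} use the combination $2C_N-\overline{C_{N/2}}$, where $\overline{C_{N/2}}$ is the average of the empirical capacities on the two halves of the data. Theorem \ref{thm:main} bounds the bias of this combination, before any thresholding.

\begin{proposition}
Suppose that condition \eqref{eq:kappa} holds and that $\Delta_2=E[\ell^2r^2]$ is finite. For $N\ge30\kappa$,
\begin{equation}
-\frac{\Delta_2}{N^2}\le E[C_N]-C-\frac\Delta N\le\frac{4\kappa\Delta}{N^2}+Ke^{-(N-1)/\kappa}.
\label{eq:second}
\end{equation}
For even $N\ge60\kappa$,
\begin{equation}
\Bigl|E\bigl[2C_N-\overline{C_{N/2}}\bigr]-C\Bigr|\le\frac{16\kappa\Delta+4\Delta_2}{N^2}+2Ke^{-(N/2-1)/\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
The left inequality in Eq.~\eqref{eq:second} follows from $\ell/(N-1+\ell)\ge\ell/N-\ell^2/N^2$. The right one follows from Eq.~\eqref{eq:pi} and $1/(N-3\kappa)\le1/N+4\kappa/N^2$. The extrapolated estimate has bias $2B_N-B_{N/2}$. Apply Eq.~\eqref{eq:second} at $N$ and at $N/2$, and note that the terms of order $1/N$ cancel.
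\end{proof}

\subsection{The sample-size threshold}

Let $B^*(N,K,\kappa)$ be the supremum of the bias over all systems with $K$ readouts and $\ell\le\kappa$, and over all targets.

\begin{proposition}
\label{prop:cutoff}
For $\kappa>K$ and $N\ge30\kappa$,
\begin{equation}
\pi_{N-1}(K,\kappa)\le B^*(N,K,\kappa)\le\pi_{N-1}(K,\kappa)+\frac\kappa{N-3\kappa}.
\label{eq:worst}
\end{equation}
If $K\to\infty$, with $\kappa>K$ and $N/\kappa-\ln K\to c\in\mathbb R$, then
\begin{equation}
B^*(N,K,\kappa)\to1-\exp(-e^{-c}).
\end{equation}
Both statements also hold for the larger class defined by condition \eqref{eq:kappa} and $\Delta\le\kappa$.
\end{proposition}

\begin{proof}
If $\ell\le\kappa$, then $\Delta\le\kappa$. Equation \eqref{eq:worst} thus follows, for both classes, from Theorem \ref{thm:main}(b) and Proposition \ref{prop:sharp}(a). In the stated limit, $\kappa/N\to0$ and $N/\kappa^2\to0$. Each term $\binom Kk(1-k/\kappa)^{N-1}$ tends to $e^{-ck}/k!$ and is bounded by $(Ke^{-(N-1)/\kappa})^k/k!$. Dominated convergence in Eq.~\eqref{eq:pi} gives the limit, which is the classical law of Erd\H os and R\'enyi \cite{ER}.
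\end{proof}

Throughout this window, the leading term $\Delta/N$ of Eq.~\eqref{eq:RM} tends to zero uniformly. The true bias can nevertheless be close to one when $c$ is negative and large in absolute value.

\subsection{Arbitrary estimators}

One may hope to remove the coupon-collector term by a better algorithm. Le Cam's method of two priors shows that this is impossible without further information about the system.

\begin{proposition}
Let $\kappa\ge K+1$. There is a target $y$ with the following property. Let $\hat C\in[0,1]$ be any estimator based on $N$ independent samples of $(u,X)$, which may use knowledge of $y$ and of the input distribution. Then
\begin{equation}
\sup\bigl|E[\hat C]-C(y,X)\bigr|\ge\tfrac12\,\pi_N(K,\kappa),
\end{equation}
where the supremum is over noiseless systems with $K$ readouts and $\ell\le\kappa$.
\end{proposition}

\begin{proof}
Use the cells of Proposition \ref{prop:sharp}(a), with indicators $\one_j$. Let $y=\sqrt{\kappa/K}$ on cells $1,\dots,K$ and $y=0$ on cell $0$. Let $\mathcal V$ be the $(K-1)$-dimensional space of step functions that vanish on cell $0$ and are orthogonal to $y$. Take $X_1,\dots,X_{K-1}$ to be a fixed basis of $\mathcal V$, and set
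\[
X_K=\one_0+\Lambda y+g,\qquad \Lambda\ge0,\quad g\in\mathcal V .
\]
The space $\mathcal X$ does not depend on $g$, and the capacity is $C_\Lambda=\Lambda^2/(p_0+\Lambda^2)$. Every cell has probability at least $1/\kappa$ and $\mathcal X$ consists of step functions, so $\ell\le\kappa$.

Choose $g$ at random, once and independently of the inputs, from the centred isotropic Gaussian law on $\mathcal V$ with variance $\sigma^2$. Write $E_\Lambda$ for the mean over $g$ and the data. With probability $\pi_N(K,\kappa)$, the inputs miss some cell $j\ge1$. On these inputs, $y$ agrees with $h_j=y-\sqrt{\kappa K}\,\one_j$, which belongs to $\mathcal V$. The data produced by $(\Lambda,g)$ are then exactly those produced by $(0,g+\Lambda h_j)$.

As $\sigma\to\infty$, the total variation distance between the laws of $g$ and $g+\Lambda h_j$ tends to zero. Since $0\le\hat C\le1$, it follows that $E_\Lambda[\hat C]-E_0[\hat C]\le1-\pi_N(K,\kappa)+o(1)$. Using $C_0=0$, we obtain
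\[
\bigl(C_\Lambda-E_\Lambda[\hat C]\bigr)+\bigl(E_0[\hat C]-C_0\bigr)\ge C_\Lambda-1+\pi_N(K,\kappa)-o(1).
\]
Each bracket is at most the supremum in the statement. Let $\sigma\to\infty$, and then $\Lambda\to\infty$.
\end{proof}

In the window of Proposition \ref{prop:cutoff}, $\pi_N$ has the same limit as $\pi_{N-1}$. Every such estimator therefore retains at least half of the limiting worst-case bias of the raw capacity.

\section{Conclusion}

We have replaced the asymptotic expansion of the bias of the IPC by bounds that hold at every sample size. Under a fourth-moment condition on the readouts, the bias is at most an explicit multiple of $\Delta$ plus a coupon-collector term. The lower bound and the coupon-collector term cannot be improved. Among coefficients of $\Delta$ that do not depend on $K$, ours can be improved only by a relative amount that is exponentially small in $N/\kappa$. For an experiment about which only a leverage bound $\kappa$ is known, the relevant sample size is $\kappa\ln K$, whichever bias correction is used.

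The proofs rely on independent samples. They do not cover the Sobol sampling used in \cite{RM}, or the correlated samples produced by reservoir computers.

\end{document}
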